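# A SHORT PROOF OF CONVERGENCE FOR FINE-GRAINED PARALLEL INCOMPLETE LU FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Chow and Patel for their parallel incomplete LU iteration. Assume exact arithmetic, and suppose that the incomplete factorization exists with nonzero pivots. The factorization is then a point of attraction of the synchronous iteration, and of the asynchronous iteration under the standard assumptions on the schedule. If zero pivots are replaced by nonzero numbers, it is reached in finitely many steps from every initial guess. The proof consists of one backward pass and one forward pass over the antidiagonals of the matrix. It uses no derivatives, spectral radii, norm estimates, or general convergence theorems.

**Key words.** incomplete factorization, asynchronous iteration, local convergence, finite termination

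**AMS subject classifications.** 65F08, 65F50, 65H10, 65Y05

## 1. Introduction

Chow and Patel [4] compute an incomplete LU (ILU) factorization by writing its entries as the solution of a system $x=G(x)$ and updating them all in parallel. Their convergence theorem [4, Thms. 3.4–3.7] assumes that a fixed point with nonzero pivots exists, and it has a local part and a global part. The local part says that the fixed point attracts both the synchronous and the asynchronous iteration. The global part says that the fixed point is unique, and that an iteration modified to avoid zero pivots reaches it in finitely many steps.

In this paper we prove the whole theorem directly from the definitions. The only structural fact needed is that the formula for entry $(i,j)$ involves entries of smaller index sum. A pass in order of *decreasing* $i+j$ produces a box around the fixed point that no iteration can leave. A pass in order of *increasing* $i+j$ shows that the entries become exact. Each pass takes a few lines, and each treats the synchronous and asynchronous cases together.

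The proof is in section 3. Section 4, which it does not use, contains two supplements. Under the same existence assumption, we show that the modification is unnecessary for almost every initial guess. We also give short proofs of the two remaining theorems of [4], on the norm of the Jacobian at unit pivots.

**Background and related work.** The local part is proved in [4] by putting the unknowns in a Gaussian elimination ordering and showing that $G'$ and $|G'|$ have spectral radius zero. Two general theorems then complete the argument: Ostrowski's theorem [9] in the synchronous case, and [7, Thm. 4.4] in the asynchronous case. The latter goes back to El Tarazi [6] and rests on Perron–Frobenius theory and on the convergence of asynchronous iterations for contractions in a weighted maximum norm. The global part is proved in [4] by a separate induction. Later work includes a block version with an extension of the convergence theory [8], a study of soft faults [5], and a related iteration in matrix form [3].

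Several ideas used here are old. The forward pass is the induction of [4, Thm. 3.7] and the remark following it, applied to antidiagonals instead of single entries. Finite termination for triangular systems also appears in the work of Robert [10] and of Song et al. [11], who bound the number of Jacobi steps by the length of a critical path. The use of product sets, and the division of an asynchronous computation into rounds, are standard; see Bertsekas [1] and Bertsekas and Tsitsiklis [2]. Deducing the stability of a triangular system one block at a time is familiar in control theory [12].

The simplification lies in the backward pass, which constructs an invariant box from continuity alone. Once this box is available, the local part follows from the forward pass, which the global part needs in any case. The Jacobian and both general theorems drop out. We are not aware of an earlier proof of the local part that avoids them.

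## 2. The parallel ILU iteration

### 2.1. Fixed-point equations

Let $A=(a_{ij})$ be a real $n\times n$ matrix, and let $S$ be a set of $m$ matrix positions that includes the diagonal. We regard $x\in\mathbb R^S$ as a matrix that vanishes outside $S$. Its strictly lower triangular part holds the unknown entries of a unit lower triangular factor $L$, and the rest holds the upper triangular factor $U$. The diagonal entries $x_{jj}$ are the *pivots*.

On the open set $D=\{x\in\mathbb R^S: x_{jj}\ne0 \text{ for all } j\}$, define the continuous map $G$ by

$$
G_{ij}(x)=
\begin{cases}
\Big(a_{ij}-\sum_{k<j}x_{ik}x_{kj}\Big)\big/x_{jj}, & i>j,\\[1ex]
a_{ij}-\sum_{k<i}x_{ik}x_{kj}, & i\le j,
\end{cases}
\qquad (i,j)\in S. \tag{2.1}
$$

A point of $D$ is fixed by $G$ exactly when $(LU)_{ij}=a_{ij}$ on $S$, that is, when it is an ILU factorization of $A$.

The *inputs* of $(i,j)$ are the positions in $S$ that occur in the formula for $G_{ij}$. They have the form $(i,k)$ with $k<j$, or $(k,j)$ with $k<i$. Hence

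$$
\text{every input of }(i,j)\text{ has index sum less than } i+j. \tag{2.2}
$$

An *antidiagonal* is a set of positions with a common index sum. Let $d$ be the number of antidiagonals that meet $S$, so that $d\le\min(m,2n-1)$.

### 2.2. Synchronous and asynchronous iterations

We use the model of [7, Def. 2.2], as in [4]. At each step $p\ge1$, a *schedule* specifies a set $J_p\subseteq S$ of positions to update and read times $\tau_{kl}(p)\in\{0,\dots,p-1\}$ for $(k,l)\in S$. Every position must belong to infinitely many $J_p$, and every $\tau_{kl}(p)$ must tend to infinity with $p$. Step $p$ reads the vector $y^{(p)}$ with entries $y^{(p)}_{kl}=x_{kl}^{(\tau_{kl}(p))}$ and sets

$$
x^{(p)}_{ij}=
\begin{cases}
G_{ij}(y^{(p)}), & (i,j)\in J_p,\\
x^{(p-1)}_{ij}, & \text{otherwise}.
\end{cases} \tag{2.3}
$$

The *synchronous* iteration $x^{(p)}=G(x^{(p-1)})$ is the case $J_p=S$ and $\tau_{kl}(p)=p-1$. Its steps are called *sweeps*.

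Any schedule can be divided into rounds, ending at times $t_1<t_2<\cdots$. Put $t_0=0$. To find $t_r$, wait until all subsequent read times are at least $t_{r-1}$, and then wait until every position has been updated again. Thus, for $r\ge1$ and $p\ge t_r$,

$$
\text{each entry of }x^{(p)}\text{ comes from an update with all read times at least }t_{r-1}. \tag{2.4}
$$

For the synchronous iteration we take $t_r=r$.

The *modified* iteration of [4] replaces any zero pivot, whether initial or newly computed, by an arbitrary nonzero number. It is defined for every initial guess. When no replacement occurs, it coincides with (2.3).

We call $x^*$ a *point of attraction* if it has a neighborhood such that, for every initial guess in it and every schedule, the unmodified iterates stay in $D$ and converge to $x^*$.

## 3. Convergence theory

A *box* is a product $B=\prod_{(i,j)\in S}B_{ij}$ of open intervals.

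**Theorem 3.1.** *Suppose that $G$ has a fixed point $x^*\in D$.*

(a) *Every neighborhood of $x^*$ contains a box $B$, with $x^*\in B\subseteq D$, such that for every schedule, the modified iteration started in $B$ stays in $B$ and makes no replacement.*

(b) *For every schedule and every initial guess, the modified iteration satisfies $x^{(p)}=x^*$ for all $p\ge t_d$. In the synchronous case this holds for all $p\ge d$.*

*Consequently, $x^*$ is a point of attraction and is the only fixed point of $G$.*

This contains Theorems 3.4–3.7 of [4] and the asynchronous extension of the last of these. The bound of $m$ sweeps given there becomes $d\le\min(m,2n-1)$.

### 3.1. Local stability

*Proof of* (a). Start with any box $B$ that contains $x^*$ and lies in both $D$ and the given neighborhood. Visit the positions of $S$ once each, in order of decreasing $i+j$. At $(i,j)$, the function $G_{ij}$ is continuous and $G_{ij}(x^*)=x^*_{ij}\in B_{ij}$. We can therefore shrink the intervals of the inputs of $(i,j)$, keeping $x^*$ in $B$, until

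$$
G_{ij}(B)\subseteq B_{ij}.
$$

By (2.2), neither this visit nor any later one changes $B_{ij}$, so the inclusion persists. After the last visit, $G(B)\subseteq B$.

If $x^{(0)},\dots,x^{(p-1)}$ lie in $B$, then so does $y^{(p)}$, because $B$ is a product. Hence $G(y^{(p)})\in B\subseteq D$, no pivot is replaced, and (2.3) gives $x^{(p)}\in B$. ∎

### 3.2. Global convergence

*Proof of* (b). Number the $d$ antidiagonals that meet $S$ in order of increasing index sum. We show by induction on $r\le d$ that, for $p\ge t_r$, the iterate $x^{(p)}$ agrees with $x^*$ on the first $r$ of them. The case $r=0$ is empty.

Let $r\ge1$ and $p\ge t_r$, and take $(i,j)\in S$ on one of the first $r$ antidiagonals. By (2.2), its inputs lie on the first $r-1$. By (2.4) and the induction hypothesis, the update that produced $x^{(p)}_{ij}$ read their exact values. It therefore computed $G_{ij}(x^*)=x^*_{ij}$, and this value was not replaced, since $x^*$ has no zero pivot. ∎

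The two consequences are immediate. By (a), the unmodified iteration started in $B$ is the modified one, so it reaches $x^*$ by (b). An iteration started at any fixed point is constant, so that point equals $x^*$ by (b). This completes the proof of Theorem 3.1.

We remark that $2n-1$ sweeps can be necessary. Let $A$ be tridiagonal, with diagonal entries $1$ and off-diagonal entries $-1/2$, and let $S$ be its pattern. Start from $x^*$ with $x_{11}$ changed from $1$ to $2$. The superdiagonal remains exact, and the other updates are

$$
x_{11}\leftarrow 1,\qquad x_{j+1,j}\leftarrow-\frac1{2x_{jj}},\qquad x_{j+1,j+1}\leftarrow1+\frac{x_{j+1,j}}2 .
$$

All pivots stay above $1/2$, and the last two maps are injective. The error thus advances one antidiagonal per sweep, and $x_{nn}$ is wrong after $2n-2$ sweeps.

## 4. Further results

### 4.1. Convergence without modification

By (2.2), an entry can take only finitely many values, however the updates are scheduled. This observation enlarges the known set of successful initial guesses from a neighborhood to almost all of $\mathbb R^S$.

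**Theorem 4.1.** *Suppose that $G$ has a fixed point $x^*\in D$. There is a polynomial $\Pi$ on $\mathbb R^S$, with $\Pi(x^*)\ne0$, such that whenever $\Pi(x^{(0)})\neq0$, the unmodified iteration stays in $D$ and reaches $x^*$ by step $t_d$, for every schedule.*

*Proof.* Define finite sets $F_{ij}$ of rational functions of $z\in\mathbb R^S$, in order of increasing $i+j$. The set $F_{ij}$ consists of $z_{ij}$ and all functions obtained from $G_{ij}$ by substituting, for each input $(k,l)$, a member of $F_{kl}$.

By induction, every $f\in F_{ij}$ is a quotient of polynomials whose denominator is nonzero at $x^*$, and $f(x^*)=x^*_{ij}$. Indeed, the only division in (2.1) is by a member of $F_{jj}$, whose value at $x^*$ is $x^*_{jj}\ne0$. Fix such a quotient for each $f$. Let $\Pi$ be the product of all the denominators and of the numerators of all members of $F_{11},\dots,F_{nn}$. Then $\Pi(x^*)\ne0$.

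Suppose that $x^{(0)}=z$ and $\Pi(z)\ne0$. Induction on $p$ shows that each $x^{(p)}_{ij}$ equals $f(z)$ for some $f\in F_{ij}$, and hence that no pivot vanishes. Theorem 3.1(b) now applies. ∎

The zero set of a nonzero polynomial is closed and has measure zero. The unmodified iteration therefore converges from an open dense set of full measure, independent of the schedule.

### 4.2. Norm of the Jacobian

Theorems 3.8 and 3.9 of [4] are proved there in two appendices, by summing partial derivatives entry by entry. They follow quickly when $G$ is written in matrix form, as is done for the related iteration in [3].

Write $x=\tilde L+\Delta+\tilde U$, with strictly lower triangular, diagonal, and strictly upper triangular terms. Let $P$ set the entries of a matrix outside $S$ to zero. Let $R$ be the strictly lower triangular part of $P(A-\tilde L\tilde U)$, and let $A_L$ be that of $A$. The largest absolute value of an entry is denoted by $\|\cdot\|_{\max}$.

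**Theorem 4.2.** *At any $x$ with $\Delta=I$,*

$$
\|G'(x)\|_1\le\max\big(\|\tilde U\|_\infty,\ \|\tilde L\|_1,\ \|R\|_1\big).
$$

*If, in addition, $S$ is symmetric, its graph has no triangle, and $A$ vanishes outside $S$, then*

$$
\|G'(x)\|_1=\max\big(\|\tilde U\|_{\max},\ \|\tilde L\|_{\max},\ \|A_L\|_1\big).
$$

*Proof.* By (2.1), $G(x)$ is $P(A-\tilde L\tilde U)$ with its strictly lower triangular part $R$ replaced by $R\Delta^{-1}$. Let $E_{kl}$ be the matrix unit at position $(k,l)$. At $\Delta=I$, the columns of the Jacobian, displayed as matrices, are

$$
\frac{\partial G}{\partial x_{kl}}=
\begin{cases}
-P(E_{kl}\tilde U), & k>l,\\
-P(\tilde LE_{kl}), & k<l,\\
-RE_{kk}, & k=l.
\end{cases}
$$

Up to sign, these hold part of row $l$ of $\tilde U$, part of column $k$ of $\tilde L$, and all of column $k$ of $R$, respectively. Summing absolute values gives the inequality.

Now make the additional assumptions. For $k>l$, a nonzero entry of $P(E_{kl}\tilde U)$ at $(k,j)$ requires $j>l$ and $(k,l),(l,j),(k,j)\in S$. This is a triangle unless $j=k$, so the column reduces to the single entry $-x_{lk}$. The same holds for $k<l$, by transposition. Since $S$ is symmetric, every off-diagonal entry of $x$ occurs in this way. Finally, a nonzero term of $(\tilde L\tilde U)_{ij}$ with $i>j$ and $(i,j)\in S$ would also give a triangle. Hence $R=A_L$, and the equality follows. ∎

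The inequality implies [4, Thm. 3.8], because the residual matrix used there agrees with $R$ on $S$, while $R$ vanishes elsewhere. The equality contains [4, Thm. 3.9], because the 5-point and 7-point grid graphs are bipartite.

## 5. Conclusions

When an ILU factorization with nonzero pivots exists, the convergence theorem for the fine-grained parallel iteration follows from continuity and the index-sum property (2.2). A backward pass keeps nearby iterations away from zero pivots, and a forward pass makes the entries exact. These are results in exact arithmetic, and the invariant box may be very small. They do not address overflow, nor do they explain the observation in [4] that a few sweeps often give a good preconditioner.
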